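\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\zh}{\hat{\mathbf{z}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\DeclareMathOperator{\rank}{rank}

\title{\LARGE\bf Distributed Functional Observers for LTI Systems:\\ A Short Proof by Counting Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Mitra and Sundaram on estimating linear functions of the state of a discrete-time LTI system over a sensor network. It asserts that if the network is strongly connected and has a feasible leader set (a set of nodes satisfying two rank conditions), then their distributed observer recovers the functions asymptotically at every node. We give a short, self-contained proof under the same hypotheses, for the same observer and the same observer order. Each leader selects coordinates by a greedy rule, and its gain is read off from the coefficients that appear during the selection. One application of the rank--nullity theorem shows that the rule cannot stop early. Convergence then follows by listing the estimation errors in a suitable order. The argument needs no preliminary reduction of the plant, no Kalman decomposition theorem, no pole-placement theorem, and no input-to-state stability.
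\end{abstract}

\section{Introduction}
Let a plant and its $N$ sensors be described by
\begin{equation}
\mb{x}[k+1]=\A\mb{x}[k],\qquad \mb{y}_i[k]=\bC_i\mb{x}[k],\quad i=1,\dots,N,
\label{eq:plant}
\end{equation}
with state $\mb{x}[k]\in\mathbb{R}^n$ and real matrices $\A,\bC_i$. Sensor $i$ sees only $\mb{y}_i[k]$ and the messages of its neighbors in a directed graph. All sensors have to track
\begin{equation}
\bpsi[k]=\mb{L}\mb{x}[k],
\label{eq:psi}
\end{equation}
for a given $\mb{L}\in\mathbb{R}^{r\times n}$ of rank $r$. Mitra and Sundaram \cite{MSfunc} proposed an observer for this task and showed that it converges when the graph is strongly connected and a \emph{feasible leader set} exists. The latter requirement is modeled on Darouach's conditions for the centralized problem \cite{darouach}.

The simplest earlier proof we know is the original one, which is spread over \cite{MSfunc} and \cite{MSstate} and has four stages. First, a similarity transformation and a pseudo-inverse computation extract a detectable subsystem \cite[Lemma 1]{MSfunc}. Second, this subsystem undergoes one Kalman decomposition per leader \cite[Proposition 1]{MSstate}. Third, gains for the resulting observable pairs are obtained by appeal to pole placement, a substantial theorem when a node has several outputs \cite{wonham}. Fourth, the errors are analyzed through Kronecker products and an induction based on input-to-state stability \cite[Theorem 1]{MSstate}.

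Related work treats the case $\mb{L}=\mb{I}$. The closest is \cite{aoi}, which handles time-varying graphs and obtains finite-time convergence, but takes over the second and third stages above. The observer of \cite{multihop} also rests on repeated observability decompositions. Other designs enlarge the observer state \cite{park}, communicate several times per time-step \cite{wang}, or need further spectral or matrix-inequality conditions \cite{fattore,zhao}, so they do not yield the theorem of \cite{MSfunc}.

Our contribution is a proof of that theorem in which the first two stages shrink to the choice of a basis, the third is replaced by a dimension count, and the fourth by the inspection of one triangular matrix. Beyond bases and ranks, it uses three facts: the rank--nullity theorem, that the eigenvalues of a block triangular matrix are those of its diagonal blocks, and that the powers of a Schur stable matrix tend to zero.

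The observer, including its triangular structure and its use of spanning trees, is due to \cite{MSfunc,MSstate}. Our selection rule is a row-by-row form of the classical construction of deadbeat gains from iterated preimages; see \cite{vandooren} and, for observers, \cite{tuna}. No result from these papers is assumed.

\section{System Model}
\subsection{Notation}
The network is a directed graph $\mathcal{G}$ on $\mathcal{V}=\{1,\dots,N\}$. The set $\mathcal{N}_i$ consists of $i$ and all nodes with an edge to $i$. Edges of a rooted spanning tree point away from the root. Subspaces consist of real row vectors of length $n$, and $\cR(\mb{X})$ is the row space of $\mb{X}$. A subspace $\cW$ is \emph{invariant} if $\cW\A\subseteq\cW$. We write $\mb{X}\equiv\mb{Y}\pmod{\cW}$ if $\cR(\mb{X}-\mb{Y})\subseteq\cW$. A square matrix is \emph{Schur stable} if all its eigenvalues have modulus less than one. Blocks of a matrix are allowed to be empty.

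\subsection{Problem Formulation}
At each time-step, node $i$ may use its own measurement and one round of messages from $\mathcal{N}_i$ to update an estimate $\hat{\bpsi}_i[k]$.

\begin{problem}\label{prob}
Given \eqref{eq:plant}, \eqref{eq:psi} and $\mathcal{G}$, find update rules under which $\hat{\bpsi}_i[k]-\bpsi[k]\to\mb{0}$ for every $i\in\mathcal{V}$, whatever the initial state and the initial estimates.
\end{problem}

\section{Motivation}
The idea of the proof can be seen in a plant with four scalar states and two sensors:
\[
\begin{aligned}
x_1[k+1]&=x_2[k], &\qquad x_3[k+1]&=x_1[k]+2x_3[k], &\qquad y_1[k]&=x_2[k],\\
x_2[k+1]&=x_1[k]+x_2[k], & x_4[k+1]&=x_3[k]+\tfrac12x_4[k], & y_2[k]&=x_3[k].
\end{aligned}
\]
Substituting the measurements into the equations for the first three states gives
\[
x_1[k+1]=y_1[k],\qquad x_2[k+1]=x_1[k]+y_1[k],\qquad x_3[k+1]=x_1[k]+2y_2[k].
\]
The next value of each of these coordinates depends only on \emph{earlier} coordinates and on the measurement of \emph{one} node. By running the first two recursions from any initial guess, node $1$ knows $x_1$ and $x_2$ exactly after two steps. Once this information has reached node $2$, the third recursion gives it $x_3$. When a node knows $x_3$, it can simulate $x_4$ with an error that halves at each step.

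No gain had to be designed here: the coefficients of $y_1$ and $y_2$ serve as the gains. Lemma~\ref{lem} will show that coordinates of this kind can always be picked one at a time, without looking ahead.

\section{Functional Leader Sets}
We first recall the hypothesis of the theorem.

\begin{definition}[Feasible leader set \cite{MSfunc}]\label{def:feasible}
A set $\mathcal{S}\subseteq\mathcal{V}$ is a feasible leader set if one can form a matrix $\bC^\star$ from a non-empty selection of rows of the matrices $\bC_i$, $i\in\mathcal{S}$, so that, with $\mb{H}=\left[\begin{smallmatrix}\mb{L}\\ \bC^\star\end{smallmatrix}\right]$ and $r^\star=\rank\mb{H}$,
\begin{align}
\rank\begin{bmatrix}\mb{H}\A\\ \mb{H}\end{bmatrix}&=r^\star,\label{eq:rank1}\\
\rank\begin{bmatrix}s\mb{H}-\mb{H}\A\\ \bC^\star\end{bmatrix}&=r^\star\quad\text{for all } s\in\mathbb{C}\text{ with }|s|\ge1.\label{eq:rank2}
\end{align}
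\end{definition}

A \emph{functional leader set} is obtained in \cite{MSfunc} by minimizing $r^\star$ over the inclusion-minimal feasible sets and their matrices $\bC^\star$. There are finitely many choices, so one exists as soon as some set is feasible. Minimality plays no part in the proof, and we fix any pair $(\mathcal{S},\bC^\star)$ as in Definition~\ref{def:feasible}. Number the nodes so that $\mathcal{S}=\{1,\dots,M\}$. Let $\bC^\star_j$ consist of the rows of $\bC^\star$ taken from leader $j$, who therefore measures $\bar{\mb{y}}_j[k]=\bC_j^\star\mb{x}[k]$.

For $1\le j\le M$, let $\cO_j$ be the smallest invariant subspace containing the rows of $\bC^\star_1,\dots,\bC^\star_j$. Put $\cO_0=\{\mb{0}\}$ and $\cO_{M+1}=\cR(\mb{H})$. Condition \eqref{eq:rank1} says that $\cR(\mb{H})$ is invariant, so
\[
\cO_0\subseteq\cO_1\subseteq\dots\subseteq\cO_M\subseteq\cO_{M+1}
\]
is a chain of invariant subspaces, the last of dimension $r^\star$.

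\section{Distributed Functional Observer Design}\label{sec:design}
Choose matrices $\Z_1,\dots,\Z_{M+1}$ such that, for each $j$, the rows of $\Z_1,\dots,\Z_j$ form a basis of $\cO_j$. We call their stack $\Z\in\mathbb{R}^{r^\star\times n}$ an \emph{adapted basis}. The rows of $\Z_j\A$ and of $\bC^\star_j$ lie in $\cO_j$, so there are unique coefficient matrices with
\begin{equation}
\Z_j\A=\sum_{l\le j}\A_{jl}\Z_l\quad(j\le M+1),\qquad
\bC^\star_j=\sum_{l\le j}\bC_{jl}\Z_l\quad(j\le M),\qquad
\mb{L}=\mb{K}\Z.
\label{eq:coeff}
\end{equation}

Node $i$ stores an estimate $\zh_i[k]\in\mathbb{R}^{r^\star}$ of $\Z\mb{x}[k]$ and outputs $\hat{\bpsi}_i[k]=\mb{K}\zh_i[k]$. The block $\zh_i^{(j)}[k]$ of this vector estimates the \emph{sub-state} $\mb{z}^{(j)}[k]=\Z_j\mb{x}[k]$. For $j\le M$, the update rules of \cite{MSfunc} are
\begin{align}
\zh_j^{(j)}[k+1]&=\sum_{l\le j}\A_{jl}\zh_j^{(l)}[k]+\mb{G}_j\Big(\bar{\mb{y}}_j[k]-\sum_{l\le j}\bC_{jl}\zh_j^{(l)}[k]\Big),\label{eq:leader}\\
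\zh_i^{(j)}[k+1]&=\A_{jj}\sum_{m\in\mathcal{N}_i}w^j_{im}\zh_m^{(j)}[k]+\sum_{l<j}\A_{jl}\zh_i^{(l)}[k]\qquad(i\ne j),\label{eq:follower}
\end{align}
with gains $\mb{G}_j$ and non-negative weights satisfying $\sum_{m\in\mathcal{N}_i}w^j_{im}=1$. The last sub-state has no leader, and every node simulates it:
\begin{equation}
\zh_i^{(M+1)}[k+1]=\sum_{l\le M+1}\A_{M+1,l}\,\zh_i^{(l)}[k].
\label{eq:last}
\end{equation}
We abbreviate $\A_{\mathcal{U}}=\A_{M+1,M+1}$.

If $\mathcal{G}$ is strongly connected, each leader $j$ is the root of a spanning tree. Given such trees, the \emph{tree weights} are $w^j_{im}=1$ if $m$ is the parent of $i$ in the tree of $j$, and $w^j_{im}=0$ otherwise.

\begin{remark}\label{rem:same}
This is exactly the observer of \cite{MSfunc}, although its coordinates are described differently there. In that paper, $\Z$ (the matrix $\mathcal{T}_D^{-1}\mb{\Sigma}$ in its notation) is a basis of $\cR(\mb{H})$ that satisfies \eqref{eq:coeff} and makes $(\A_{jj},\bC_{jj})$ observable for each $j\le M$. Suppose that \eqref{eq:coeff} holds and that $\Z_1,\dots,\Z_{j-1}$ span $\cO_{j-1}$. Then $\bC_j^\star\A^t\equiv\bC_{jj}\A_{jj}^t\Z_j\pmod{\cO_{j-1}}$ for all $t\ge0$. Hence $\Z_1,\dots,\Z_j$ span $\cO_j$ if and only if $(\A_{jj},\bC_{jj})$ is observable, and the two descriptions agree. This identification is not used in the proof below.
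\end{remark}

\section{Main Result}
The gains come from the following lemma.

\begin{lemma}\label{lem}
For every adapted basis and every $j\le M$, there is a real matrix $\mb{G}_j$ such that $\A_{jj}-\mb{G}_j\bC_{jj}$ is nilpotent.
\end{lemma}

\begin{proof}
Let $\cC=\cR(\bC_j^\star)$. Start with $\cW=\cO_{j-1}$ and repeat the following step for as long as possible:
\begin{center}
\emph{pick a row $\mb{v}\in\cO_j\setminus\cW$ with $\mb{v}\A\in\cW+\cC$, and replace $\cW$ by $\cW+\mathbb{R}\mb{v}$.}
\end{center}
The inclusion $\cW\A\subseteq\cW+\cC$ holds throughout. Since $\dim\cW$ increases, the process stops. At that point $\cW$ contains the kernel of the linear map
\[
\cO_j\longrightarrow\cO_j/(\cW+\cC),\qquad \mb{v}\longmapsto\mb{v}\A+(\cW+\cC).
\]
By rank--nullity, this kernel has dimension at least $\dim(\cW+\cC)$. Thus $\dim\cW\ge\dim(\cW+\cC)$, which means $\cC\subseteq\cW$. So $\cW$ is invariant and contains both $\cO_{j-1}$ and $\cC$, and therefore $\cW=\cO_j$.

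Stack the picked rows, in order, into a matrix $\mb{V}$, and work modulo $\cO_{j-1}$. By the rule, each row of $\mb{V}\A$ is a combination of earlier rows of $\mb{V}$ and rows of $\bC^\star_j$. That is,
\[
\mb{V}\A\equiv\mb{N}\mb{V}+\mb{G}\bC^\star_j
\]
for some $\mb{G}$ and some strictly lower triangular $\mb{N}$. Both $\Z_j$ and $\mb{V}$ give bases of $\cO_j/\cO_{j-1}$, so $\Z_j\equiv\mb{P}\mb{V}$ with $\mb{P}$ invertible. With $\mb{G}_j=\mb{P}\mb{G}$, equation \eqref{eq:coeff} and the invariance of $\cO_{j-1}$ give
\[
(\A_{jj}-\mb{G}_j\bC_{jj})\Z_j\equiv\Z_j\A-\mb{G}_j\bC_j^\star\equiv\mb{P}\mb{N}\mb{P}^{-1}\Z_j .
\]
Hence $\A_{jj}-\mb{G}_j\bC_{jj}=\mb{P}\mb{N}\mb{P}^{-1}$, which is nilpotent.
\end{proof}

The matrix $\mb{P}$ is there only to cover a basis prescribed in advance. A designer can take $\Z_j=\mb{V}$ and $\mb{G}_j=\mb{G}$, and obtain the coordinates and the gain together. We can now prove \cite[Theorem 1]{MSfunc}, with the design choices made explicit.

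\begin{theorem}\label{thm}
Suppose that $\mathcal{G}$ is strongly connected and that \eqref{eq:plant}, \eqref{eq:psi} admit a feasible leader set. Take any pair $(\mathcal{S},\bC^\star)$ as in Definition~\ref{def:feasible} (in particular, a functional leader set), any adapted basis, and any tree weights. Then there are gains that make $\A_{jj}-\mb{G}_j\bC_{jj}$ Schur stable for all $j\le M$. For all such gains, the observer \eqref{eq:leader}--\eqref{eq:last}, which has order $r^\star$ at every node, solves Problem~\ref{prob}.
\end{theorem}

\begin{proof}
The gains exist by Lemma~\ref{lem}. By \eqref{eq:coeff}, the true sub-states satisfy \eqref{eq:leader}--\eqref{eq:last}. The errors $\mb{e}_i^{(j)}=\zh_i^{(j)}-\mb{z}^{(j)}$ therefore satisfy the same equations with $\bar{\mb{y}}_j$ replaced by $\mb{0}$.

List the errors by increasing $j$. For a fixed $j\le M$, list them by increasing depth of $i$ in the tree of $j$, and break all remaining ties arbitrarily. The update of each error then involves only itself and errors earlier in the list. So the error system is block lower triangular, and its diagonal blocks, read from \eqref{eq:leader}, \eqref{eq:follower} and \eqref{eq:last} respectively, are
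\[
\A_{jj}-\mb{G}_j\bC_{jj},\qquad\mb{0},\qquad\A_{\mathcal{U}}.
\]

Only $\A_{\mathcal{U}}$ remains to be checked. Write $\Z\A=\bar{\A}\Z$, $\bC^\star=\bar{\bC}\Z$ and $\mb{H}=\mb{Q}\Z$, so that
\[
\begin{bmatrix}s\mb{H}-\mb{H}\A\\ \bC^\star\end{bmatrix}
=\begin{bmatrix}\mb{Q}(s\mb{I}-\bar{\A})\\ \bar{\bC}\end{bmatrix}\Z .
\]
Let $\A_{\mathcal{U}}\mb{u}=s\mb{u}$ for a non-zero complex vector $\mb{u}$. By \eqref{eq:coeff}, the column vector with blocks $\mb{0},\dots,\mb{0},\mb{u}$ is annihilated by both $s\mb{I}-\bar{\A}$ and $\bar{\bC}$. The first factor on the right has $r^\star$ columns, so its rank is less than $r^\star$, and \eqref{eq:rank2} forces $|s|<1$.\footnote{This is the elementary direction of the Popov--Belevitch--Hautus argument \cite{hautus}.}

The error system is thus Schur stable, and $\hat{\bpsi}_i[k]-\bpsi[k]=\mb{K}(\zh_i[k]-\Z\mb{x}[k])\to\mb{0}$ for every node $i$ and all initial conditions.
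\end{proof}

\begin{remark}
With the gains of Lemma~\ref{lem}, the first $M$ sub-states are recovered in finite time. Let $o_j$ be the number of rows of $\Z_j$. Once the sub-states before $j$ are exact at all nodes, sub-state $j$ is exact at its leader after $o_j$ more steps, by nilpotency. Exactness then descends one level of the tree per step. Hence all errors with $j\le M$ vanish for $k\ge r^\star+M(N-1)$. If in addition $\cR(\mb{L})\subseteq\cO_M$, then $\hat{\bpsi}_i[k]=\bpsi[k]$ from that time on. For estimation of the full state, finite-time convergence through a suitable choice of gains was shown in \cite{aoi}.
\end{remark}

\section{Conclusion}
We gave an elementary proof that the observer of Mitra and Sundaram converges on any strongly connected network with a feasible leader set. Each hypothesis is used once. Condition \eqref{eq:rank1} provides an invariant subspace of dimension $r^\star$, strong connectivity provides the trees, and condition \eqref{eq:rank2} makes the sub-state without a leader stable. The gains require no further assumption, since they come from a dimension count. As in \cite{MSfunc}, the hypotheses are only claimed to be sufficient, and the question raised there of the least possible observer order is not addressed here.

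\end{document}
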